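\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\title{An Elementary Proof of the Spectral Phase Transition\\
in Block-Structured Spiked Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mergny, Ko and Krzakala established a BBP transition for the top eigenvalue and
eigenvector of a transformed spiked Wigner matrix with block-structured noise. We
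give a short, self-contained proof of their whole theorem, including the critical
case, the absence of outliers in the gaps of the spectrum, and the almost sure limit
of the overlaps. The noise is handled by Gaussian integration by parts and
concentration, and the transition is read from one rearrangement of the quadratic
vector equation. No local law, analysis of edge singularities or free probability
is used.
\end{abstract}

\section{Introduction}

Principal component analysis finds a rank-one signal in homogeneous noise exactly
when the signal is strong enough to push an eigenvalue out of the bulk. This is the
transition of Baik, Ben Arous and P\'ech\'e (BBP) \cite{BBP}. When the noise level
varies between groups of coordinates \cite{BR,GKKZ}, the data should be reweighted
before they are diagonalized. The bulk then has no explicit description, but the
threshold and the position of the outlier remain explicit. The aim of this paper is
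to derive them by elementary means.

\paragraph{Settings and known proofs ---}
One observes $Y=N^{-1/2}xx^\top+H\odot\Delta^{\odot1/2}$, where $x\in\R^N$ is the
signal, $H$ is a symmetric Gaussian matrix, $\Delta$ is constant on blocks, and
$\odot$ marks entrywise products and powers. Put $\Sigma=\Delta^{\odot-1}$. By
linearizing approximate message passing, Pak, Ko and Krzakala \cite{PKK} arrived at
\begin{equation}\label{eq:Ytilde}
 \tilde Y=Y\odot\Sigma-N^{-1/2}\Diag(\Sigma\one)
\end{equation}
and conjectured the threshold at which its top eigenvalue leaves the bulk.

We know of two proofs. Mergny, Ko and Krzakala \cite{MKK} obtain the theorem reproved
here. They use the anisotropic local law \cite{AEKa} and the classification of the
singularities of the quadratic vector equation \cite{AEKb}, followed by an argument
with $M$-matrices and Farkas' lemma. Independently, Bandeira, Cipolloni, Schr\"oder
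and van Handel \cite[Thm.~2.12]{BCSH} obtain the transition of the top eigenvalue in
non-asymptotic form (see their Remark~2.13 for the overlap). They use a two-sided
comparison of the spectrum with that of a free operator, which rests on
ultracontractive estimates, and then analyze Lehner's variational formula. Each
proof thus stands on a substantial general theory.

\paragraph{Our contributions ---}
We prove the main theorem of \cite{MKK} from textbook facts alone.
\begin{enumerate}
\item We show in about a page that the noise has no outlier. Each eigenvalue is
concentrated at scale $N^{-1/2}$, so an outlier would create a peak of height about
$N^{1/2}$ in the mean density of eigenvalues. Integration by parts shows that, off
the bulk, a smoothed version of this density is $O(N^{2/5})$.
\item We derive the transition from the identity \eqref{eq:key}. It bounds the edge,
identifies the threshold, places the outlier at one, and makes the overlap vanish at
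and below the threshold. It also reduces the constant in the overlap formula to
$\sum_k\rho_k(1-g_k(1))$.
\end{enumerate}

\paragraph{Other related works ---}
Several of our ingredients are borrowed. Deriving a self-consistent equation from
integration by parts and the Poincar\'e inequality is classical \cite{PS}. Haagerup
and Thorbj{\o}rnsen \cite{HT} used this method to exclude outliers, and Schultz
\cite{Sch} treated real matrices by computing a correction of order $1/N$. Excluding
eigenvalues through the imaginary part of a Stieltjes transform goes back to
\cite{BS}, and continuity arguments in the spectral parameter are standard for local
laws \cite{ESY,AEKa}. Our variant ends with the concentration of single eigenvalues,
which makes the $1/N$ correction unnecessary.

Lem.~\ref{lem:outlier} is the finite-rank computation of \cite{BGN}. The stability
relation \eqref{eq:stab} appears in \cite{HS,MKK}, and the case $z=1$ of
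\eqref{eq:key} is how \cite{MKK} exhibit the outlier. Inequality \eqref{eq:CS} is an
instance of Kingman's log-convexity of the spectral radius \cite{Kin}.

More recently, Kunisky \cite{Kun} reproved the isotropic transition of \cite{BCSH} by
semidefinite duality, and Collins and Yamagishi \cite{CY} bounded the two outer edges
of certain Gaussian block matrices by Sudakov--Fernique comparison. Analogous
transitions for multi-view models are proved in \cite{DHL,YSL}. In that setting
\cite{YSL} locate the threshold by a variational analysis, and they obtain simplified
overlap formulas of the same kind as ours.

\section{Main Theoretical Results}

\subsection{Assumptions and Notations}

The set $\{1,\dots,N\}$ is cut into a fixed number $K$ of consecutive blocks $B_k$,
with $|B_k|/N\to\rho_k>0$. For $i\in B_k$ and $j\in B_l$ we have
$\Sigma_{ij}=s_{kl}=s_{lk}>0$. The $(H_{ij})_{i\le j}$ are independent centered
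Gaussians, of variance one for $i<j$ and of any fixed variance $\tau$ for $i=j$. The
signal consists of the first $N$ terms of an i.i.d.\ sequence with mean zero and
variance one, independent of $H$. Let $P_k$ be the coordinate projection onto $B_k$.
By the strong law of large numbers, $\|P_kx\|^2/N\to\rho_k$ almost surely. We ignore
the finitely many $N$ for which some $P_kx$ vanishes.

For vectors, $\prec$, $\preceq$, absolute values and square roots are entrywise,
$\one$ is the all-ones vector, and $D_a=\Diag(a)$. Eigenvalues $\lambda_j(\cdot)$ are
listed in decreasing order, $\spr$ is the spectral radius, and $\mathbb H_\pm$ are
the open upper and lower half-planes. The letter $c$ denotes positive constants
independent of $N$ and of the spectral parameter $z$. The model is summarized by
\[
 \Gamma=(s_{kl}\rho_l)_{k,l\le K},\qquad
 \Omega=D_{\sqrt\rho}\,\Gamma D_{\sqrt\rho}^{-1}
       =(\sqrt{\rho_k}\,s_{kl}\sqrt{\rho_l})_{k,l\le K}.
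\]
Note that $\lambda_1(\Omega)=\spr(\Gamma)$, and that $D_a\Omega$ is similar to
$D_a\Gamma$ for every $a$.

Let $V$ be the $N\times K$ matrix with the orthonormal columns $P_kx/\|P_kx\|$.
Expanding \eqref{eq:Ytilde} gives
\begin{equation}\label{eq:M}
 M:=\tilde Y/\sqrt N=A+V\hat\Omega V^\top,\qquad
 A:=W-N^{-1}\Diag(\Sigma\one),\qquad W:=N^{-1/2}H\odot\Sigma^{\odot1/2},
\end{equation}
where $\hat\Omega_{kl}=s_{kl}\|P_kx\|\|P_lx\|/N\to\Omega_{kl}$ almost surely. The
\emph{overlap vector} is $\mu=V^\top u_1$, where $u_1$ is a unit top eigenvector
of $M$.

Apart from basic linear algebra, probability and complex analysis, we use three facts.
\begin{itemize}
\item[(F1)] If $\xi$ is a standard Gaussian vector and $F$ is real and $L$-Lipschitz,
then $\E[\xi_iF]=\E[\partial_iF]$, $\operatorname{Var}F\le\E\|\nabla F\|^2$, and
$\mathbb P(|F-\E F|>t)\le2e^{-t^2/(2L^2)}$ \cite[Thms.~3.20 and 5.6]{BLM}.
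\item[(F2)] For some $c$, $\mathbb P(\|W\|>c)\le4e^{-N}$, by a net argument
\cite[Cor.~4.4.8]{Ver}. So almost surely $\|A\|$ and $\|M\|$ are eventually bounded
by a deterministic constant.
\item[(F3)] A square matrix with positive entries has a positive eigenvector, and the
eigenvalue of any such vector is simple and equals the spectral radius
(Perron--Frobenius, \cite[Chap.~8]{Mey}). Also, if $p\succ0$ and
$\sum_l|T_{kl}|p_l<p_k$ for all $k$, then $\spr(T)<1$, because $T$ contracts the norm
$\max_k|a_k|/p_k$.
\end{itemize}

\subsection{Phase Transition for Top Eigenvalue and Top Eigenvector}

Let $\cS$ be the \emph{bulk}, that is, the support of the limiting spectral
distribution of $M$, and let $\lambda_r=\max\cS$. Let $g=(g_1,\dots,g_K)$ be the
solution of the quadratic vector equation (QVE)
\begin{equation}\label{eq:QVE}
 g(z)\odot\big(z\one+\Gamma(\one-g(z))\big)=\one
\end{equation}
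that maps $\mathbb H_-$ into $\mathbb H_+^K$, continued to $\mathbb C\setminus\cS$.
Both objects are constructed in Prop.~\ref{prop:QVE}.

\begin{theo}[{\cite[Thm.~2.1]{MKK}}]\label{thm:main}
The following hold almost surely as $N\to\infty$.
\begin{itemize}
\item For $\lambda_1(\Omega)\le1$:
 \begin{enumerate}
 \item $\max_j\dist(\lambda_j(M),\cS)\to0$;
 \item $\mu\to0$.
 \end{enumerate}
\item For $\lambda_1(\Omega)>1$:
 \begin{enumerate}
 \item $\lambda_1(M)\to1$, while $\lambda_r<1$;
 \item $|\mu|\to C^{-1/2}D_{\sqrt\rho}(\one-g(1))$, where
 \begin{equation}\label{eq:C}
  C=\big\langle\one-g(1),\,\Gamma^\top D_{\rho\odot y}\Gamma(\one-g(1))\big\rangle>0,
  \qquad y=(D_{g(1)}^{-2}-\Gamma)^{-1}\one .
 \end{equation}
 \end{enumerate}
\end{itemize}
\end{theo}

The statement in the March 2024 arXiv version of \cite{MKK} prints $y$ with the
opposite sign, which would make $C$ negative. We use the intended vector $y=-g'(1)$,
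as in App.~H of that paper. We also show that $C=\sum_k\rho_k(1-g_k(1))$.

\section{Outline of the Proof}

We first describe the noise $A$ and the function $g$. We then write the equation
satisfied by an outlier of $M$ and solve it in each regime. The two propositions on
the noise are proved in the appendices, and every other step is proved in full here.

\subsection{Properties of the Noise and of its Stieltjes Transform}

\paragraph{Quadratic Vector Equation ---}
Write $G(z)=(z-A)^{-1}$ and $Q(z)=V^\top G(z)V$.

\begin{proposition}[Limiting spectral distribution]\label{prop:QVE}
There are compactly supported probability measures $\nu_1,\dots,\nu_K$ whose
transforms $g_k(z)=\int(z-t)^{-1}\nu_k(dt)$ solve \eqref{eq:QVE} outside the support
$\cS$ of $\nu:=\sum_k\rho_k\nu_k$. Almost surely, the empirical spectral
distributions of $A$ and $M$ converge weakly to $\nu$, and $Q(z)\to D_{g(z)}$ for all
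$z\in\mathbb H_-$.
\end{proposition}
\begin{proof}
See App.~\ref{app:QVE}. The argument is a Gaussian integration by parts.
\end{proof}

\paragraph{Evaluation on the Real Line ---}
Put $m(z)=\one-g(z)$. Subtracting $g(z)$ from both sides of \eqref{eq:QVE} gives our
main identity,
\begin{equation}\label{eq:key}
 \boxed{\;m(z)=(z-1)\,g(z)+D_{g(z)}\Gamma\,m(z).\;}
\end{equation}
For $\lambda\in\R\setminus\cS$ put $y(\lambda)=-g'(\lambda)$, so that
$y_k(\lambda)=\int(\lambda-t)^{-2}\nu_k(dt)>0$. By \eqref{eq:QVE}, $g_k\neq0$ and
$1/g_k=\lambda+(\Gamma m)_k$. Differentiating, and then using (F3), we get on
$\R\setminus\cS$
\begin{equation}\label{eq:stab}
 (D_g^{-2}-\Gamma)y=\one,\qquad\text{hence}\qquad
 D_g^2\Gamma y\prec y\quad\text{and}\quad\spr(D_g^2\Gamma)<1 .
\end{equation}

\begin{proposition}[The noise has no outlier]\label{prop:noise}
Almost surely, $\max_j\dist(\lambda_j(A),\cS)\to0$.
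\end{proposition}
\begin{proof}
See App.~\ref{app:noise}. The argument uses only App.~\ref{app:QVE} and
\eqref{eq:stab}.
\end{proof}

For the rest of this section we fix a realization on which all the almost sure
statements above hold. On each compact subset of the connected set
$\mathbb C\setminus\cS$, the functions $Q$ are then eventually analytic and uniformly
bounded. By Vitali's theorem,
\begin{equation}\label{eq:iso}
 Q\to D_g\quad\text{and}\quad V^\top G^2V=-Q'\to D_{-g'}
 \quad\text{locally uniformly on }\mathbb C\setminus\cS .
\end{equation}

\paragraph{Behavior of the Rightmost Edge ---}
The threshold comes from the following dichotomy.

\begin{lemma}\label{lem:edge}
We have $\lambda_r\le1$, and $\spr(D_{g(\lambda)}\Gamma)<1$ for all $\lambda>1$.
Moreover:
\begin{itemize}
\item if $\lambda_1(\Omega)\le1$, then $m(\lambda)\to0$ as $\lambda\downarrow1$;
\item if $\lambda_1(\Omega)>1$, then $\lambda_r<1$ and $m(1)\succ0$.
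\end{itemize}
\end{lemma}
\begin{proof}
Let $\lambda_*=\max(1,\lambda_r)$. On $(\lambda_*,\infty)$ each $g_k$ is positive and
decreases to zero. We claim that $m\succ0$ on this interval. Otherwise there is a
largest $\lambda>\lambda_*$ with $\min_km_k(\lambda)=0$, and at that point
\eqref{eq:key} gives $m\succeq(\lambda-1)g\succ0$, a contradiction. Now
\eqref{eq:key} gives $D_g\Gamma m\prec m$, so $\spr(D_g\Gamma)<1$ on
$(\lambda_*,\infty)$.

As $\lambda\downarrow\lambda_*$, $g(\lambda)$ increases to some $g_*\in(0,1]^K$. The
vector $m_*=\one-g_*\succeq0$ satisfies
\begin{equation}\label{eq:keystar}
 m_*=(\lambda_*-1)g_*+D_{g_*}\Gamma m_* .
\end{equation}

\emph{Case $m_*=0$.} Then \eqref{eq:keystar} forces $\lambda_*=1$. Since
$D_g^2\Gamma\to\Gamma$ as $\lambda\downarrow1$, \eqref{eq:stab} gives
$\lambda_1(\Omega)=\spr(\Gamma)\le1$.

\emph{Case $m_*\ne0$.} Then $m_*\succ0$ by \eqref{eq:keystar}, since $\Gamma$ has
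positive entries. Thus $g_*\prec\one$ and
$D_{g_*}^2\Gamma m_*\preceq D_{g_*}m_*\prec m_*$. By (F3), $\Gamma-D_{g_*}^{-2}$ is
invertible. This matrix is the Jacobian in $g$ of the equation
$g^{\odot-1}-z\one-\Gamma(\one-g)=0$ at $(\lambda_*,g_*)$. The implicit function
theorem therefore continues $g$ analytically to a disc around $\lambda_*$, with real
values on the real axis. By Stieltjes inversion $\lambda_*\notin\cS$, so
$\lambda_r<\lambda_*=1$. Finally, \eqref{eq:keystar} now gives
$\Gamma m_*=D_{g_*}^{-1}m_*\succ m_*$. Hence the Rayleigh quotient of $\Omega$ at
$D_{\sqrt\rho}m_*$ exceeds one, and $\lambda_1(\Omega)>1$.

In both cases $\lambda_*=1$, and the value of $\lambda_1(\Omega)$ decides which case
occurs.
\end{proof}

\subsection{Condition for the Existence of an Outlier}

\begin{lemma}[Equation for outliers and their overlaps]\label{lem:outlier}
Suppose that, along a subsequence, $Mu=\lambda^{(N)}u$ with $\|u\|=1$,
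$\lambda^{(N)}\to\lambda\in\R\setminus\cS$ and $V^\top u\to a$. Then
\begin{equation}\label{eq:outlier}
 a=D_{g(\lambda)}\Omega a,\qquad
 \langle\Omega a,D_{y(\lambda)}\Omega a\rangle=1 .
\end{equation}
In particular $a\ne0$ and $\spr(D_{g(\lambda)}\Gamma)\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:M} and Prop.~\ref{prop:noise},
$u=G(\lambda^{(N)})V\hat\Omega V^\top u$ for large $N$. Multiplying by $V^\top$ and
using \eqref{eq:iso} gives the first equation. Taking the squared norm and using
\eqref{eq:iso} gives the second.
\end{proof}

Since $\|M\|$ is bounded and $\|V^\top u\|\le1$, any sequence of eigenpairs has a
subsequence along which $\lambda^{(N)}$ and $V^\top u$ converge.

\subsection{Proof of the Non-Existence of an Outlier in the Regime
\texorpdfstring{$\lambda_1(\Omega)\le1$}{below the threshold}}\label{sec:sub}

Let $b\succ0$ be a Perron eigenvector of $\Gamma$, so that $\Gamma b\preceq b$. Fix
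any $\lambda\in\R\setminus\cS$, evaluate $g$ and $y$ there, and put
$p=\sqrt{y\odot b}$. By the Cauchy--Schwarz inequality and \eqref{eq:stab},
\begin{equation}\label{eq:CS}
 |g_k|(\Gamma p)_k\le\sqrt{g_k^2(\Gamma y)_k}\,\sqrt{(\Gamma b)_k}
 <\sqrt{y_kb_k}=p_k .
\end{equation}
Hence $\spr(D_g\Gamma)<1$ on all of $\R\setminus\cS$. By Lem.~\ref{lem:outlier}, no
point of this set is a limit point of eigenvalues of $M$. This proves
$\max_j\dist(\lambda_j(M),\cS)\to0$. Since the empirical spectral distribution
converges to $\nu$, it follows that $\lambda_1(M)\to\lambda_r$.

\subsection{Proof of the Existence of a Top Outlier at One in the Regime
\texorpdfstring{$\lambda_1(\Omega)>1$}{above the threshold}}

By Lem.~\ref{lem:edge}, $\lambda_r<1$ and $v:=D_{\sqrt\rho}\,m(1)\succ0$. At $z=1$,
\eqref{eq:key} reads
\begin{equation}\label{eq:v}
 D_{g(1)}\Omega v=v .
\end{equation}
Consider the trial vector $w=G(1)V\Omega v$. By \eqref{eq:iso} and \eqref{eq:v},
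$V^\top w\to v$, so $\|w\|$ stays away from zero. On the other hand
\[
 \|(I-M)w\|=\|V(\Omega v-\hat\Omega V^\top w)\|\to0 .
\]
Thus $M$ has an eigenvalue tending to one, and $\liminf\lambda_1(M)\ge1$. A limit
point $\lambda>1$ of $\lambda_1(M)$ would satisfy $\spr(D_{g(\lambda)}\Gamma)\ge1$ by
Lem.~\ref{lem:outlier}, contradicting Lem.~\ref{lem:edge}. So $\lambda_1(M)\to1$.

\subsection{Proof for the Overlap Vector}\label{sec:overlap}

\paragraph{Above the Threshold ---}
Evaluate $g,m,y$ at one. By \eqref{eq:stab}, $y$ is the vector in \eqref{eq:C}. Any
limit point $a$ of $\mu$ satisfies \eqref{eq:outlier} with $\lambda=1$. The matrix
$D_g\Omega$ has positive entries and fixes $v\succ0$, so (F3) gives $a=\kappa v$ for
some real $\kappa$. As $\Omega v=D_{\sqrt\rho}\Gamma m$, the second equation in
\eqref{eq:outlier} reads $\kappa^2C=1$. Hence $C>0$ and $|\mu|\to C^{-1/2}v$, as
claimed.

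To simplify $C$, note that $(\Gamma m)_k=m_k/g_k$ by \eqref{eq:key}. Therefore
$((D_g^{-2}-\Gamma)m)_k=m_k(1-g_k)/g_k^2=(\Gamma m)_k^2$. The matrix
$D_\rho(D_g^{-2}-\Gamma)$ is symmetric, so \eqref{eq:stab} gives
\[
 C=\langle y,D_\rho(D_g^{-2}-\Gamma)m\rangle=\langle\rho,m\rangle
  =\sum_k\rho_k(1-g_k(1)).
\]

\paragraph{At and Below the Threshold ---}
Fix $\lambda>\lambda_r$ with $\lambda\ne1$, and evaluate $g$ and $m$ there. We have
$g\succ0$, and $\spr(D_g\Gamma)<1$ by Sec.~\ref{sec:sub}. So the matrix
\[
 T:=(I-D_g\Gamma)^{-1}D_g=\sum_{n\ge0}(D_g\Gamma)^nD_g
\]
has non-negative entries. By \eqref{eq:key}, its row sums are $T\one=m/(\lambda-1)$.
In particular $T_{kk}\le m_k/(\lambda-1)$.

For large $N$ we have $\lambda>\lambda_1(M)$. Let $R=V^\top(\lambda-M)^{-1}V$.
Keeping only the top term in the spectral decomposition of $M$ gives
$R_{kk}\ge\mu_k^2/(\lambda-\lambda_1(M))$. The resolvent identity gives
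$R=Q+Q\hat\Omega R$, so $R$ converges to
$(I-D_g\Omega)^{-1}D_g=D_{\sqrt\rho}TD_{\sqrt\rho}^{-1}$, which has the same diagonal
as $T$. Therefore
\[
 \limsup_{N\to\infty}\mu_k^2\le\frac{\lambda-\lambda_r}{\lambda-1}\,m_k(\lambda).
\]
Now let $\lambda\downarrow\lambda_r$. If $\lambda_r=1$, the right side is
$m_k(\lambda)$, which tends to zero by Lem.~\ref{lem:edge}. If $\lambda_r<1$, the
fraction tends to zero, and $m_k(\lambda)$ stays bounded because \eqref{eq:QVE} and
$g\succ0$ imply $\Gamma g\prec\lambda\one+\Gamma\one$. In both cases $\mu\to0$, which
completes the proof of Thm.~\ref{thm:main}.\qed

\section{Conclusion}

The theorem of \cite{MKK} follows from one probabilistic estimate,
Lem.~\ref{lem:IBP}, and two forms of the QVE, \eqref{eq:key} and \eqref{eq:stab}. The
shape of the limiting density near its edges plays no role, even at the threshold.
Our argument does use that the noise is Gaussian and that $K$ is fixed, as the theorem
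assumes. For other noise laws or for non-asymptotic bounds, one should turn to the
general theories of \cite{AEKa,BCSH}.

\appendix

\section{Proof of Prop.~\ref{prop:QVE} (Limiting Spectral Distribution)}
\label{app:QVE}

For $z=t-i\eta$ with $\eta>0$, set
\[
 \hat h_k(z)=|B_k|^{-1}\Tr P_kG(z),\qquad h=\E\hat h,\qquad J(z)=\max_k\im h_k(z).
\]
Each $h_k$ is the Stieltjes transform of a probability measure $\nu_k^N$. Since
$\im(z-s)^{-1}=\eta|z-s|^{-2}$ for real $s$, we have
\begin{equation}\label{eq:ward}
 |h_k'(z)|\le J/\eta,\qquad \eta\,\E\|G\|_F^2=\E\im\Tr G\le NJ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Let $\Gamma^N_{kl}=s_{kl}|B_l|/N$, so that
$\Gamma^N\to\Gamma$. We apply (F1) to the standardized entries of $H$, treating real
and imaginary parts separately. The point of the next lemma is that its error is
proportional to $J$.

\begin{lemma}[Approximate QVE]\label{lem:IBP}
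For all $z$ with $\eta\ge\eta_N:=N^{-3/5}$,
\begin{equation}\label{eq:approx}
 h_k\big(z+(\Gamma^N(\one-h))_k\big)=1+\varepsilon_k,\qquad
 |\varepsilon_k|\le cN^{-1/5}J .
\end{equation}
\end{lemma}
\begin{proof}
For $i\in B_k$, the $(i,i)$ entry of $(z-A)G=I$ reads
$(z+(\Gamma^N\one)_k)G_{ii}=1+\sum_jW_{ij}G_{ji}$. Since $dG=G\,(dW)\,G$, integration
by parts gives
\[
 \E[W_{ij}G_{ji}]=\frac{\Sigma_{ij}}N\,
 \E\big[G_{ii}G_{jj}+G_{ij}^2+(\tau-2)\delta_{ij}G_{ii}^2\big].
\]
Summing over $j$ and averaging over $i\in B_k$, we obtain
\[
 (z+(\Gamma^N\one)_k)h_k
 =1+\E\big[\hat h_k(\Gamma^N\hat h)_k\big]+O\big(N^{-2}\E\|G\|_F^2\big).
\]
Next, $d\hat h_k=|B_k|^{-1}\Tr(GP_kG\,dW)$, and the entries of $W$ have variance at
most $c/N$. The Poincar\'e inequality and $\|G\|\le1/\eta$ give
\[
 \E|\hat h_k-h_k|^2\le cN^{-3}\E\|GP_kG\|_F^2\le cN^{-3}\eta^{-2}\E\|G\|_F^2 .
\]
By Cauchy--Schwarz, the same bound holds for $|\E[\hat h_k\hat h_l]-h_kh_l|$. With
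\eqref{eq:ward} we conclude that
$|\varepsilon_k|\le c(N^{-1}\eta^{-1}+N^{-2}\eta^{-3})J\le cN^{-1/5}J$.
\end{proof}

By (F2), the mass of $\nu_k^N$ outside a fixed compact interval tends to zero. So
every subsequence of $(\nu_k^N)_{k\le K}$ has a weak limit point made of compactly
supported probability measures. By Lem.~\ref{lem:IBP} and $J\le1/\eta$, their
transforms solve \eqref{eq:QVE} on $\mathbb H_-$. Two such solutions satisfy
$g-\tilde g=g\odot\tilde g\odot\Gamma(g-\tilde g)$ with
$|g_k\tilde g_k|\le\eta^{-2}$. They therefore agree for large $\eta$, and on all of
$\mathbb H_-$ by analyticity. Hence $\nu_k^N$ converges to some $\nu_k$, and
$h\to g$ on $\mathbb H_-$. Equation \eqref{eq:QVE} extends analytically to
$\mathbb C\setminus\cS$.

The law of $A$ is invariant under conjugation by signed permutation matrices that
preserve the blocks. Thus $\E G=\sum_kh_kP_k$, and so $\E[Q\mid x]=D_h$. Given $x$,
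the entries of $Q(z)$ are $cN^{-1/2}\eta^{-2}$-Lipschitz functions of $H$, and so is
$N^{-1}\Tr G(z)$. By (F1) and Borel--Cantelli, almost surely $Q(z)\to D_{g(z)}$ and
$N^{-1}\Tr G(z)\to\sum_k\rho_kg_k(z)$ on a countable dense subset of $\mathbb H_-$.
Equicontinuity extends this to all of $\mathbb H_-$. The second limit says that the
empirical spectral distribution of $A$ converges to $\nu$. The same holds for $M$ by
interlacing, since $M-A$ has rank at most $K$.\qed

\section{Proof of Prop.~\ref{prop:noise} (The Noise Has No Outlier)}
\label{app:noise}

Fix $\lambda\in\R\setminus\cS$. We find a deterministic neighborhood of $\lambda$
that almost surely contains no eigenvalue of $A$ for large $N$. This suffices by
(F2), since finitely many such neighborhoods cover each compact set
$\{t:|t|\le c,\ \dist(t,\cS)\ge1/n\}$. Constants may now depend on $\lambda$.

Let $y=y(\lambda)$. By \eqref{eq:stab} there is $\delta>0$ such that, for large $N$
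and all $k$,
\begin{equation}\label{eq:delta}
 (|g_k(\lambda)|+2\delta)^2(\Gamma^Ny)_k\le(1-2\delta)y_k .
\end{equation}

\paragraph{Step 1: A Conditional Bound ---}
We claim that there is a constant $L$ such that, for large $N$ and all $z$ with
$\eta\ge\eta_N$,
\begin{equation}\label{eq:cond}
 \|h(z)-g(\lambda)\|_\infty\le2\delta\quad\Longrightarrow\quad J(z)\le L\eta .
\end{equation}
Multiply \eqref{eq:approx} by $\bar h_k$ and take imaginary parts:
\[
 \im h_k=|h_k|^2\big(\eta+(\Gamma^N\im h)_k\big)+\im(\bar h_k\varepsilon_k).
\]
Let $\alpha=\max_k(\im h_k)/y_k$, so that $\im h\preceq\alpha y$ and $J\le c\alpha$.
Under the hypothesis of \eqref{eq:cond}, the last display and \eqref{eq:delta} give
\[
 \alpha\le c\eta+(1-2\delta)\alpha+cN^{-1/5}\alpha .
\]
Once $cN^{-1/5}\le\delta$, this yields $\alpha\le c\eta/\delta$, which proves
\eqref{eq:cond}.

\paragraph{Step 2: Removing the Condition ---}
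Choose $r>0$ so small that $2Lr\le\delta$ and that $z_0=\lambda-ir$ satisfies
$\|g(z_0)-g(\lambda)\|_\infty<\delta$. For large $N$ we have $\eta_N\le r$ and, since
$h(z_0)\to g(z_0)$, also $\|h(z_0)-g(\lambda)\|_\infty<\delta$.

Let $|t-\lambda|\le r$, and follow the segment from $z_0$ to $t-i\eta_N$, whose length
is at most $2r$. Until $\|h-g(\lambda)\|_\infty$ first reaches $2\delta$, we have
$|h_k'|\le L$ by \eqref{eq:ward} and \eqref{eq:cond}, so each $h_k$ moves by at most
$2Lr\le\delta$. The value $2\delta$ is therefore never reached, and \eqref{eq:cond}
applies at the endpoint. With \eqref{eq:ward}, this gives
\begin{equation}\label{eq:density}
 \E\sum_{j=1}^N\frac{\eta_N}{(t-\lambda_j(A))^2+\eta_N^2}\le LN\eta_N=LN^{2/5}
 \qquad\text{for all }|t-\lambda|\le r .
\end{equation}

\paragraph{Step 3: Concentration of Single Eigenvalues ---}
Put $\gamma_j=\E\lambda_j(A)$ and $\ell=N^{-9/20}\ge\eta_N$. By Weyl's inequality,
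$\lambda_j(A)$ is a $cN^{-1/2}$-Lipschitz function of $H$. So (F1) gives
\begin{equation}\label{eq:conc}
 \mathbb P(|\lambda_j(A)-\gamma_j|>\ell)\le2\exp(-N^{1/10}/c).
\end{equation}
Take $N$ so large that $2\ell\le r/2$ and that this probability is at most $1/2$.
Suppose that $|\gamma_j-\lambda|\le r/2$ for some $j$, and integrate
\eqref{eq:density} over $|t-\gamma_j|\le2\ell$. With probability at least $1/2$, this
interval contains $[\lambda_j(A)-\eta_N,\lambda_j(A)+\eta_N]$, over which the $j$-th
term integrates to $\pi/2$. Hence
\[
 \pi/4\le4\ell\cdot LN^{2/5}=4LN^{-1/20},
\]
which fails for large $N$. So for large $N$, no $\gamma_j$ lies within $r/2$ of
$\lambda$. By \eqref{eq:conc}, a union bound over $j$ and Borel--Cantelli, almost
surely no $\lambda_j(A)$ lies within $r/4$ of $\lambda$ for large $N$.\qed

\end{document}
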